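# One exchange of neighbouring routes proves that Wardropian Cycles with bounded deviations exist

Claude

*Autonomous unpublished manuscript*

## Abstract

A System Optimal traffic assignment sends some drivers along slower routes than others. Hoffmann, Bujak, Jamróz and Kucharski showed that drivers can take turns so that the route flows stay the same every day while their average travel times become equal. The result concerns one origin-destination pair with integer flows and fixed route times. For $Q$ drivers, the cycle can be shortened to $Q/M$ days, where $M$ is the greatest common divisor of the flows. It can also be ordered so that every driver's average over $l$ days is within $(t_{\max}-t_{\min})/l$ of the mean.

We give a short proof of these statements in the same setting. The known proof builds the order day by day and verifies the construction by induction. We take an order minimising a sum of squares and observe that, if it broke the bound, exchanging two neighbouring routes would improve it. The same exchange improves the bound for this cycle by the factor $1-M/Q$, which is the best possible in the worst case.

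## 1. Introduction

The two principles of Wardrop (1952) usually conflict. In User Equilibrium, drivers with a common origin and destination (an OD pair) have equal travel times, but the total time need not be minimal. In System Optimum the total is minimal, but the individual times differ.

Hoffmann et al. (2025) reconcile the two over several days. They keep the optimal flows and vary who uses which route, until all drivers on the OD pair have travelled equally long. They call such a schedule a *Wardropian Cycle*. Their main result is stated as three propositions: cycles exist (Proposition 2.11), can be shortened by a common divisor of the flows (Proposition 2.12), and can be ordered so that nobody falls far behind on the way (Proposition 2.15). The first two are counting statements. Nearly all the work lies in the third, and this is the proof we simplify.

> **One exchange: an illustrative example.** Four drivers share routes taking 13, 12, 8 and 7 minutes, so the mean is 10. Each goes through this list cyclically, from a different starting point. After two days, the first driver has lost 5 minutes against the mean. This peak lies between a slow day and a fast day. Exchanging the two gives the list 13, 8, 12, 7. The running losses change from $3,5,3,0$ to $3,1,3,0$: the peak drops and nothing else moves.

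For integer flows and fixed route times, this paper contributes:

- a proof of the deviation bound by a single exchange, with no recursive construction and no inductive invariant;
- one cycle that has both the reduced length and the deviation bound, the latter over every run of consecutive days;
- the best worst-case constant in that bound, obtained from the same exchange.

### 1.1. Background

Taking turns in cyclic order is the standard Latin square construction. Hoffmann et al. (2025) use it, and so do we. For its role in repeated fair assignment, see Adams and Segal-Halevi (2026).

The deviation bound is a form of the one-dimensional case of the rearrangement lemma of Steinitz (1913). The simplest earlier proof we know is the *sign rule*: list numbers of total zero one at a time, always choosing a number whose sign is opposite to that of the running sum. Hoffmann et al. argue in this way. An inductive proof of the one-dimensional lemma also appears in Ber et al. (2019, Lemma 1.5). Kellerer et al. (1998) obtain the constant "largest minus smallest number" for the stock size problem; see also Newman et al. (2018).

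Exchanging adjacent terms of an optimal order is an old technique in scheduling (Smith, 1956). The fact that such an exchange moves a sum by a bounded step also underlies the standard solution of Problem 3 of the 1997 International Mathematical Olympiad (Chen, n.d.). Our contribution is to apply the technique to squared partial sums, in place of the sign rule. We have not seen the bound proved this way, although an argument this elementary may have been noticed before.

Section 2 contains the definitions, the theorem and its proof. Section 3 works through an example, and Section 4 concludes. The best constant is derived in the Appendix. No proof relies on a cited result.

## 2. Methodology

Fix an OD pair with $Q$ drivers and $K$ used routes. Route $k$ carries an integer flow $Q_k\ge1$, where $\sum_k Q_k=Q$, and has travel time $t_k$. The flows may be System Optimal, but the proofs do not need this. Write

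$$
\hat t=\frac1Q\sum_{k=1}^K Q_kt_k,\qquad \Delta=t_{\max}-t_{\min}=\max_k t_k-\min_k t_k .
$$

Definitions 2.1–2.3 follow Hoffmann et al. (2025).

**Definition 2.1 (Daily assignment).** A *daily assignment* gives every driver one route and puts exactly $Q_k$ drivers on route $k$. We identify it with its $Q\times K$ binary matrix.

### 2.1. Measures of inequity

**Definition 2.2 (Cumulative deviation and inequity).** Given daily assignments $A_1,A_2,\dots$, the *cumulative deviation* $[\mathcal D_J]_i$ is the total travel time of driver $i$ on days $1,\dots,J$, minus $J\hat t$. In particular, $\mathcal D_0=0$. The *inequity* after day $J$ is $I_J=\frac1Q\sum_i[\mathcal D_J]_i^2$.

### 2.2. Wardropian Cycles and rosters

**Definition 2.3 (Wardropian Cycle).** Daily assignments $A_1,\dots,A_n$ form a *Wardropian Cycle* of length $n$ if $\mathcal D_n=0$.

Let $M$ be any positive common divisor of $Q_1,\dots,Q_K$, and put $n=Q/M$.

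**Definition 2.4 (Roster).** A *roster* is a list $r_1,\dots,r_n$ containing each route $k$ exactly $Q_k/M$ times, extended periodically by $r_{m+n}=r_m$. Its *rotation* sends driver $i$ along route $r_{i+j-1}$ on day $j$. Its *heights* are

$$
h_0=0,\qquad h_m=\sum_{a=1}^m\bigl(t_{r_a}-\hat t\bigr).
$$

**Theorem 2.5.** *For any positive integer flows, any fixed route times and any positive common divisor $M$ of the flows:*

1. *The first $n=Q/M$ days of the rotation of any roster form a Wardropian Cycle.*
2. *There is a roster whose rotation satisfies*

$$
\bigl|[\mathcal D_{s+l}-\mathcal D_s]_i\bigr|\le\Delta\qquad\text{for every driver } i \text{ and all } s\ge0,\ l\ge1. \tag{1}
$$

*Equivalently, under this rotation every driver's average time over any $l$ consecutive days is within $(t_{\max}-t_{\min})/l$ of $\hat t$.*

### 2.3. Every roster gives a cycle

*Proof of Theorem 2.5, part 1.* On each day the drivers occupy $Q=Mn$ consecutive entries of the roster, which make up $M$ full periods. Hence route $k$ receives $Q_k$ drivers. One period has total time $\sum_k(Q_k/M)t_k=n\hat t$, so the heights have period $n$. By definition,

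$$
[\mathcal D_J]_i=h_{i-1+J}-h_{i-1}, \tag{2}
$$

which vanishes for $J=n$. ∎

### 2.4. Bounding time deviations by one exchange

*Proof of Theorem 2.5, part 2.* Among the finitely many rosters, take one minimising $h_1^2+\dots+h_n^2$. By (2), the quantity in (1) is a difference of two heights. It therefore suffices to show that every $|h_m|$ is at most $\Delta/2$.

Suppose not, and let $m$ be the first index maximising $|h_m|$. Then $0<m<n$. Negating all the numbers $t_k$ if necessary, we may assume that $h_m>\Delta/2$. Since $h_{m-1}<h_m$ and $h_{m+1}\le h_m$, we have $t_{r_m}>\hat t\ge t_{r_{m+1}}$.

Exchange $r_m$ and $r_{m+1}$. Of $h_1,\dots,h_n$, only $h_m$ changes, and it drops by $\delta=t_{r_m}-t_{r_{m+1}}$. As $0<\delta\le\Delta<2h_m$, its square decreases. This contradicts minimality. ∎

The proof of the theorem is now complete.

**Remark 2.6 (The original statements).** Let $P$ be the $Q\times Q$ shift matrix, which hands driver $i$ the route of driver $i+1$, cyclically. Since $n$ divides $Q$, every rotation has the form $A_1,PA_1,P^2A_1,\dots$. The three propositions of Hoffmann et al. are recovered as follows.

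- *Proposition 2.11* is part 1 with $M=1$, because then every initial assignment is a roster.
- *Proposition 2.12* gives the length $Q/M$ for $M=\gcd(Q_1,\dots,Q_K)$, as does part 1.
- *Proposition 2.15* asks for an initial matrix whose shifts satisfy (1) for $s=0$ and for $l$ up to the length of a given cycle. Part 2 provides one for all $s$ and $l$.

Proposition 2.12 is phrased with the shift $P^M$ and an arbitrary $A_1$, and in that form it needs a condition. For example, four drivers on routes $1,2,1,2$ never change route under $P^2$. In general, $P^M$ rotates each residue class of drivers modulo $M$ separately. Part 1, applied to each class with divisor 1, shows that this yields a Wardropian Cycle exactly when every class has mean time $\hat t$ under $A_1$. This holds if the drivers are numbered route by route.

**Remark 2.7 (Finding the roster).** An exact minimiser is not needed in practice. Start with the routes listed from slowest to fastest, so that all heights are non-negative. While the largest height exceeds $\Delta/2$, make the exchange above at its first occurrence. The new height exceeds $-\Delta/2$, so no height ever falls below $-\Delta/2$. Each exchange reduces by one the number of pairs $1\le a<b\le n$ with $t_{r_a}>t_{r_b}$. After at most $n(n-1)/2$ exchanges, all heights therefore lie in $[-\Delta/2,\Delta/2]$, and (1) holds.

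### 2.5. The best constant

The inequity of Definition 2.2 is itself a sum of squares. Minimising it instead gives a sharper bound.

**Proposition 2.8.** *In the setting of Theorem 2.5, any roster whose rotation minimises $I_1+\dots+I_n$ among all rosters satisfies (1) with $(1-1/n)\Delta$ in place of $\Delta$. For every $n\ge2$ and $M\ge1$, there are flows and times with $\Delta>0$ for which no sequence of daily assignments achieves a smaller bound.*

*Proof.* See Appendix A. ∎

### 2.6. The Greedy Assignment Rule

Hoffmann et al. separately analyse a heuristic that need not close a cycle. Each day, a driver with a larger cumulative deviation than another receives a route that is no slower. For completeness, we record a short bound for this rule. The argument is standard and not ours: a refinement appears as Theorem 8(a) of arXiv:2612.46879, and Lim et al. (2025) study the same rule for repeated matchings.

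**Proposition 2.9.** *For fixed integer flows and route times, the greedy rule started from $\mathcal D_0=0$ satisfies $|[\mathcal D_J]_i|\le(1-1/Q)\Delta$ for all $i$ and $J$.*

*Proof.* Let $g$ be the difference between two drivers' cumulative deviations, and let $v$ be the difference between their next travel times. The rule gives $gv\le0$, so $|g+v|\le\max(|g|,|v|)\le\max(|g|,\Delta)$. By induction, all such differences stay in $[-\Delta,\Delta]$. The cumulative deviations sum to zero, so

$$
[\mathcal D_J]_i=\frac1Q\sum_{i'\ne i}\bigl([\mathcal D_J]_i-[\mathcal D_J]_{i'}\bigr),
$$

and the bound follows. ∎

### 2.7. Summary and limitations

A proof of part 2 by the sign rule has three components: a recursive rule for building the list, a check that a number of the required sign is always left, and an induction that confines the running sum. The proof in Section 2.4 needs none of them. Every list it considers is already a complete roster, and it examines a single height. It also explains the constant, since $t_{\max}-t_{\min}$ is the most that one exchange can move a height.

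The new proof is much shorter than that of Hoffmann et al. The sign rule can also be written in a few lines, so against its tightest form the saving is in the number of things to verify rather than in length. As an algorithm, the sign rule remains faster, taking linearly many steps against the quadratic bound of Remark 2.7. The proof of part 1 is the usual rotation argument, and we claim no novelty for it.

As in the original result, the drivers, flows and route times must be the same every day, and equality holds within each OD pair. The drivers gain over User Equilibrium precisely when $\hat t$ is below the equilibrium time of their pair.

## 3. Results

### 3.1. Illustration

We use the example of Hoffmann et al., in which 18 drivers use three routes with flows $4,6,8$ and times $15,14,9$ minutes. Here $\hat t=12$, $\Delta=6$, $M=2$ and $n=9$. The procedure of Remark 2.7 stops after nine exchanges. By (2), the largest deviation of any driver over any run of days equals the largest height minus the smallest.

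| Exchanges made | Roster (route times) | Heights $h_1,\dots,h_9$ | Largest deviation |
|---|---|---|---|
| 0 | 15, 15, 14, 14, 14, 9, 9, 9, 9 | 3, 6, 8, 10, 12, 9, 6, 3, 0 | 12 |
| 1 | 15, 15, 14, 14, 9, 14, 9, 9, 9 | 3, 6, 8, 10, 7, 9, 6, 3, 0 | 10 |
| 2 | 15, 15, 14, 9, 14, 14, 9, 9, 9 | 3, 6, 8, 5, 7, 9, 6, 3, 0 | 9 |
| 9 | 15, 9, 15, 9, 14, 9, 14, 14, 9 | 3, 0, 3, 0, 2, −1, 1, 3, 0 | 4 |

Every row gives a nine-day Wardropian Cycle. In the last one, no driver is ever more than 4 minutes ahead of or behind the mean, against a guarantee of 6.

## 4. Conclusions

For integer flows and fixed route times, the existence of short Wardropian Cycles with bounded deviations rests on two observations. Rotating a roster preserves the flows and makes every cumulative deviation a difference of two heights. Exchanging two neighbouring routes moves just one height, by at most $t_{\max}-t_{\min}$, so a roster of least squares has no large height. We leave two questions.

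**Can the best constant be reached quickly?** Remark 2.7 reaches the bound $\Delta$ in quadratically many exchanges. We have not bounded the number of exchanges needed to reach $(1-1/n)\Delta$.

**What if drivers value routes differently?** A rotation still gives all drivers the same number of trips on each route. The bound within the cycle, however, uses one common list of times, and our argument does not control several lists at once.

## Appendix A. Proof of Proposition 2.8

**The bound.** If $\Delta=0$, all deviations vanish. Assume $\Delta>0$, so that the heights are not all equal, and let $h_{\max}$ and $h_{\min}$ be their extreme values. By (2) and periodicity,

$$
I_1+\dots+I_n=\frac1n\sum_{J=1}^n\sum_{a=1}^n(h_{a+J}-h_a)^2=\frac2n\,F,\qquad\text{where } F=\sum_{1\le a<b\le n}(h_a-h_b)^2 .
$$

Take a roster minimising $F$. We claim that

$$
\sum_{a=1}^n(h_{\max}-h_a)\le\frac{(n-1)\Delta}{2}. \tag{3}
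$$

Shifting the roster cyclically permutes its heights and subtracts a common constant from them. This changes neither $F$ nor the left side of (3), so we may assume that $h_0=h_n=h_{\min}$. The first index $m$ with $h_m=h_{\max}$ then satisfies $0<m<n$.

As in Section 2.4, exchanging $r_m$ and $r_{m+1}$ lowers $h_m$ alone, by some $\delta\in(0,\Delta]$. By minimality, the resulting change in $F$ is non-negative:

$$
(n-1)\delta^2-2\delta\sum_{a=1}^n(h_{\max}-h_a)\ge0 .
$$

Dividing by $2\delta$ and using $\delta\le\Delta$ gives (3).

Negating all the $t_k$ negates the heights and preserves $F$ and $\Delta$. Hence also $\sum_a(h_a-h_{\min})\le(n-1)\Delta/2$. Adding this to (3) yields

$$
n\,(h_{\max}-h_{\min})\le(n-1)\Delta ,
$$

and (2) gives the stated bound.

**Sharpness.** Take two routes, with $M$ drivers on one of time $1+\Delta$ and $(n-1)M$ drivers on one of time $1$. Then $\hat t=1+\Delta/n$. Under any schedule, a driver who takes the slow route on the first day has cumulative deviation exactly $(1-1/n)\Delta$ after that day. ∎
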